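# Multipliers for Strongly Monotone MPECs Are as Hard to Find as Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we consider a mathematical program with equilibrium constraints (MPEC) whose upper level variable ranges over a polytope and whose lower level is a strongly monotone variational inequality over smooth convex inequalities satisfying the Slater condition. Every local solution is M-stationary for the KKT reformulation at some lower level multiplier. Our main result is a converse: this multiplier rule implies Brouwer's theorem, and for rational quadratic data the approximate computation of the multipliers at a given solution is PPAD-complete. For every symmetric two-player game we construct an instance whose unique solution is the origin and whose weakly stationary points correspond exactly to the approximate symmetric Nash equilibria. We also find the multiplier size at which the difficulty disappears. If the derivatives are Lipschitz, an ε-strongly stationary point with multipliers $O(\varepsilon^{-1/2})$ can be found in $O(\varepsilon^{-7/2})$ projected gradient steps and lower level solves. For every $\gamma<1/2$, finding an ε-weakly stationary point with multipliers $O(\varepsilon^{-\gamma})$ is PPAD-hard. The implied constants are polynomial in a condition bound for the data.

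**Key words:** mathematical program with equilibrium constraints, bilevel program, M-stationarity, Slater condition, Nash equilibrium, PPAD

**AMS subject classification:** 90C33, 90C46, 90C60, 91A65

## 1 Introduction

In this paper we ask how hard it is to find Lagrange multipliers for the *optimization problem with variational inequality constraints*

$$
\begin{aligned}
\text{(OPVIC)}\quad \min\quad & f(x,y)\\
\text{s.t.}\quad & x\in X,\quad y\in\Omega(x):=\{y'\in R^m: q(x,y')\le 0\},\\
& \langle F(x,y),y'-y\rangle\ge 0\quad \forall y'\in\Omega(x),
\end{aligned}
$$

where $f:R^{n+m}\to R$, $F:R^{n+m}\to R^m$ and $q:R^{n+m}\to R^p$. The following assumptions are in force throughout.

- **(A1)** $X$ is a nonempty polytope, $f$ and $F$ are $C^1$, and $q$ is $C^2$.
- **(A2)** There is $\mu>0$ such that $F(x,\cdot)$ is strongly monotone with modulus $\mu$ for all $x\in X$.
- **(A3)** For all $x\in X$, each $q_i(x,\cdot)$ is convex and $q(x,\hat y)<0$ for some $\hat y$.

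Bilevel programs with a strongly convex lower level objective are the case where $F(x,\cdot)$ is a gradient. The variational inequality has a unique solution $y(x)$, and its multipliers form a nonempty polytope $\Lambda(x)$. One therefore commonly solves the KKT reformulation

$$
\begin{aligned}
\text{(MPEC)}\quad \min\quad & f(x,y)\\
\text{s.t.}\quad & x\in X,\quad L(x,y,\lambda):=F(x,y)+\nabla_yq(x,y)^\top\lambda=0,\\
& \lambda\ge0,\quad -q(x,y)\ge0,\quad \lambda^\top q(x,y)=0 .
\end{aligned}
$$

Ye [20] argued that M-stationarity is the right substitute for the KKT condition in problems with complementarity constraints. She proved it under a family of constraint qualifications (CQs) which includes the MPEC Abadie CQ; see [8] for the MPEC Guignard CQ. These CQs are imposed at a given triple $(x,y,\lambda)$. When one of them holds, a weakly stationary multiplier is obtained from one linear program.

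However, they do not follow from the Slater condition. Gfrerer and Ye [10] gave a convex example in which the MPEC Guignard CQ fails at every $\lambda\in\Lambda(x)$; see also [1]. The known alternatives involve the coderivative of the normal cone map of $\Omega$ [21], or a 2-nondegeneracy assumption and an additional curvature term [11]. Convergence proofs for algorithms, in turn, often rely on an MPEC CQ to control unbounded multipliers (see e.g. [2]). It is natural to ask whether a better algorithm could do without it.

In this paper we show that under (A1)–(A3) the multipliers exist, but that no efficient algorithm can find them unless Nash equilibria can be found efficiently.

1. Every local solution of OPVIC is M-stationary for MPEC at some $\lambda\in\Lambda(x)$ (Theorem 3.1). The proof uses Brouwer's theorem, and its role here is to make the search problem total.
2. Conversely, the approximate symmetric equilibria of any symmetric two-player game form the entire set of stationary points of some MPEC (Theorem 4.1). That MPEC has a linear objective, its lower level is the projection onto a fixed set defined by convex quadratic inequalities, and its solution is the origin. Hence the multiplier rule implies Brouwer's theorem. For rational quadratic data, approximating the multipliers at a given solution is PPAD-complete (Theorem 4.2).
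3. For data with Lipschitz derivatives, an ε-stationary point with multipliers of order $\varepsilon^{-1/2}$ is found in polynomially many steps. Every smaller exponent is PPAD-hard, even when exact multipliers of moderate size exist (Theorem 5.2).

For comparison, the computation of approximate KKT points of a smooth function on a polytope lies in the subclass CLS of PPAD [7]. PPAD-hardness of stationarity is known for min-max problems [5], whereas OPVIC is a minimization problem with a single-valued lower level.

We use the following notation. We write $z=(x,y)$. The norm $\|\cdot\|$ is Euclidean, or spectral for matrices. The symbols $T_X$, $N_X$ and $\widehat N_X$ denote the tangent, normal and regular normal cones, $\mathcal C^\circ$ is the polar of a cone $\mathcal C$, and $\Delta$ is the unit simplex of $R^p$.

## 2 Stationary points and multipliers

### 2.1 Exact and approximate stationary conditions

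As in the reformulation EMPEC of [20], we introduce a slack vector $s$ and put

$$Z:=\{(x,y,\lambda,s):x\in X,\ \lambda\ge0,\ s\ge0,\ \lambda^\top s=0\},\qquad r:=(L,\ q+s).$$

**Definition 2.1 (ε-feasible point)** *For $\varepsilon\ge0$, a point of $Z$ is ε-feasible if $\|r\|\le\varepsilon$ there.*

**Definition 2.2 (ε-stationary points)** *An ε-feasible point is ε-W-stationary with multiplier $(b,\eta,\zeta)\in R^{m+2p}$ if*

$$\operatorname{dist}\big(-\nabla f-(\nabla_zL)^\top b-(\nabla q)^\top\eta,\ N_X(x)\times\{0\}\big)\le\varepsilon,\tag{1}$$

$$\|(\nabla_yq)\,b-\zeta\|\le\varepsilon,\tag{2}$$

$$\zeta_i=0\ \text{ if }\lambda_i>0,\qquad \eta_i=0\ \text{ if }s_i>0.\tag{3}$$

*It is ε-M-stationary if, in addition, $\zeta_i\eta_i=0$ or $\zeta_i,\eta_i>0$ whenever $\lambda_i=s_i=0$. It is ε-S-stationary if $\zeta_i,\eta_i\ge0$ for these indices.*

For $\varepsilon=0$ these are the weak, M- and strong stationarity of [18, 20], with $G=\lambda$, $H=-q$, $\lambda^G=\zeta$ and $\lambda^H=\eta$. We then omit $s=-q$. The C- and A-stationary conditions are obtained in the same way, and

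$$\text{S}\ \Longrightarrow\ \text{M}\ \Longrightarrow\ \text{C and A},\qquad \text{C or A}\ \Longrightarrow\ \text{W}.$$

Our lower bounds hold for W-stationarity and our upper bound holds for S-stationarity. Both therefore apply to all five concepts.

### 2.2 The choice of the lower level multiplier

If $z^*$ is a local solution of OPVIC, then $(z^*,\lambda)$ is a local solution of MPEC for every $\lambda\in\Lambda(x^*)$. The following variation on [10, Example 1] shows that only one of these points need be stationary.

**Example 2.1** Fix $\bar\lambda\in\Delta$. Let $X=[0,1]^p$, and let $y=(y_0,w)$ be the projection of $(-1,x)$ onto $\{y:\frac12w_i^2\le y_0\ \forall i\}$. Let $f=\sum_i\big(x_i-(1+\bar\lambda_i)w_i\big)$.

At a feasible point of MPEC we have $x_i=(1+\lambda_i)w_i$ and $\sum_i\lambda_i\ge1$, and $\lambda$ is supported on the largest $w_i$. Hence $f=(\lambda-\bar\lambda)^\top w\ge0$, so the origin is a solution, and $\Lambda(0)=\Delta$. At the origin, (1) with $\varepsilon=0$ requires $1-(1+\bar\lambda_i)/(1+\lambda_i)\ge0$ for all $i$. This forces $\lambda=\bar\lambda$.

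**Definition 2.3 (Problem MULTIPLIER)** *The input is an OPVIC with rational data, in which $F$ is affine and $f,q$ have degree at most two, together with $\mu$, a rational local solution $z^*$ and a rational $\varepsilon>0$ in binary. The output is $\lambda\in\Lambda(x^*)$ and a multiplier for which $(z^*,\lambda,-q(z^*))$ is ε-M-stationary.*

Assumptions (A1)–(A3) and the local optimality of $z^*$ are promised. We call such a problem PPAD-complete if it is polynomial-time equivalent to the complete problems of the class PPAD [17]. We need two known facts.

- **(F1)** [6, Proposition 2.2] Let $T$ map a rational cube into itself. Suppose that $T$ can be evaluated in polynomial time and has a Lipschitz constant at most exponential in the input length. Given $t>0$ in binary, finding $\omega$ with $\|T(\omega)-\omega\|\le t$ is in PPAD.
- **(F2)** [4] Given a $k\times k$ bimatrix game with payoffs in $[0,1]$, it is PPAD-complete to find mixed strategies from which neither player gains more than $1/k$ by deviating.

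## 3 Existence of M-stationary multipliers

Harder [12] used a fixed point argument to select the signs of the multipliers at a given feasible point. Here a fixed point argument selects $\lambda$ as well.

**Theorem 3.1 (M-stationarity under the Slater condition)** *Let $z^*$ be a local solution of OPVIC. Then $(z^*,\lambda)$ is M-stationary for some $\lambda\in\Lambda(x^*)$. Moreover, MULTIPLIER reduces in polynomial time to a problem in PPAD.*

In this section all derivatives are taken at $z^*$. Let $I=\{i:q_i(z^*)=0\}$, fix $\lambda^0\in\Lambda(x^*)$, and put

$$\Gamma=\{z:x\in X,\ q(z)\le0\},\qquad v^*=(\nabla q)^\top\lambda^0,\qquad Q_\lambda=\sum_i\lambda_i\nabla^2q_i,$$

$$\Lambda_0=\{\lambda\ge0:\ \lambda_i=0\ (i\notin I),\ \ v^*-(\nabla q)^\top\lambda\in N_X(x^*)\times\{0\}\},$$

$$\mathcal C=\{d:\ d_x\in T_X(x^*),\ \ \nabla q_i^\top d\le0\ (i\in I),\ \ \langle v^*,d\rangle=0\}.$$

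Then $\lambda^0\in\Lambda_0\subseteq\Lambda(x^*)$. For $\lambda\in\Lambda_0$ and $d\in\mathcal C$, the equation $\langle v^*,d\rangle=0$ expresses zero as a sum of nonpositive terms. Hence

$$\nabla q_i^\top d=0\quad\text{whenever }\lambda_i>0.\tag{4}$$

The inequalities defining $\Gamma$ have a local error bound at $z^*$. To see this, project $x$ onto $X$ and then move $y$ towards a Slater point for $x^*$. For a $C^2$ inequality system with a local error bound, [10, Theorem 4] describes the tangent cone to $\operatorname{gph}\widehat N_\Gamma$ at $(z^*,v^*)$. In our notation it is

$$\mathcal T=\Big\{(d,\,Q_\lambda d+u):\ d\in\mathcal C,\ u\in N_{\mathcal C}(d),\ \lambda\in\operatorname*{argmax}_{\lambda'\in\Lambda_0}d^\top Q_{\lambda'}d\Big\}.\tag{5}$$

Fix $\rho>\|\nabla_yf\|/\mu$. The letter $C$ denotes constants that are polynomially bounded in $\rho$, the dimensions, the size of $\Lambda_0$ and the norms of the derivatives.

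**Lemma 3.1** *Let $d\in\mathcal C$, $u\in\mathcal C^\circ$ and $\lambda\in\Lambda_0$. Put*

$$e=(\nabla F)d+(Q_\lambda d+u)_y,\qquad \vartheta=-\langle u,d\rangle+\tfrac12\max_{\lambda'\in\Lambda_0}d^\top Q_{\lambda'-\lambda}d .$$

*Then $\nabla f^\top d+\rho\|e\|\ge-C\sqrt\vartheta$.*

**Proof.** Let $(z,v)\in\operatorname{gph}\widehat N_\Gamma$ be close to $(z^*,v^*)$. Then $v_y\in N_{\Omega(x)}(y)$, so (A2) gives

$$\mu\|y-y(x)\|^2\le\langle F(z)+v_y,\ y-y(x)\rangle .$$

Thus $\|y-y(x)\|\le\|F(z)+v_y\|/\mu$. Since $F(z^*)+v_y^*=0$, the point $(x,y(x))$ is close to $z^*$, and

$$f(z^*)\le f(x,y(x))\le f(z)+\rho\|F(z)+v_y\|.$$

Passing to tangent vectors, we obtain

$$\nabla f^\top d'+\rho\|(\nabla F)d'+v'_y\|\ge0\qquad\forall(d',v')\in\mathcal T.\tag{6}$$

Let $\ell=\max_{\lambda'\in\Lambda_0}\|Q_{\lambda'}\|$. Define a closed convex function by

$$\psi(d')=\tfrac12\max_{\lambda'\in\Lambda_0}d'^\top(Q_{\lambda'}+\ell I)d'\quad\text{on }\mathcal C,\qquad \psi=+\infty\quad\text{elsewhere}.$$

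By (5), $\mathcal T=\operatorname{gph}(\partial\psi-\ell I)$. The vector $(Q_\lambda+\ell I)d+u$ is a $\vartheta$-subgradient of $\psi$ at $d$. By the Brøndsted–Rockafellar theorem [3], it is within $\sqrt\vartheta$ of a subgradient at a point within $\sqrt\vartheta$ of $d$. Hence $(d,Q_\lambda d+u)$ is within $C\sqrt\vartheta$ of $\mathcal T$, and (6) gives the assertion. ∎

Let $\mathbb B=[-1,1]^{n+m}$, and consider the polytope

$$P=(\mathcal C\cap\mathbb B)\times(\mathcal C^\circ\cap\mathbb B)\times\Lambda_0 .$$

Fix $t\in(0,1)$. For $\omega=(d,u,\lambda)$, with $e$ as in Lemma 3.1, define

$$b_j=\rho\max\{-1,\min\{1,e_j/t\}\},\qquad \hat b=(0,b)\in R^{n+m},\qquad \xi=\nabla f+(\nabla F)^\top b+Q_\lambda\hat b,$$

$$V(\omega)=\Big(\xi,\ \ \hat b-d/t,\ \ -\tfrac12\big(d^\top\nabla^2q_i\,d\big)_{i=1}^p\Big).$$

Note that $\xi=\nabla f+(\nabla_zL)^\top b$.

**Lemma 3.2** *Suppose that $\omega\in P$ and $\operatorname{dist}(-V(\omega),N_P(\omega))\le t$. Let $J=\{i:\lambda_i+\lambda^0_i>0\}$. Then there are $\eta,\zeta$ such that (1) and (2) hold at $(z^*,\lambda)$ with $\varepsilon=C\sqrt t$, and*

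$$\eta_i=0\ \ (i\notin I),\qquad \zeta_i=0\ \ (i\in J),\qquad \eta_i=0\ \text{ or }\ (\eta_i>0,\ \zeta_i\ge0)\ \ (i\in I\setminus J).\tag{7}$$

**Proof.** For all $\omega'\in P$ we have

$$\langle V(\omega),\omega'-\omega\rangle\ge-Ct.\tag{8}$$

Varying only $\lambda$ in (8) shows that the second term of $\vartheta$ is at most $Ct$. Taking $\omega'=(d,0,\lambda)$ gives $\langle\hat b,u\rangle-\langle d,u\rangle/t\le Ct$. Since $\langle d,u\rangle\le0$ and $\langle\hat b,u\rangle$ is bounded, it follows that

$$-\langle d,u\rangle\le Ct,\qquad \langle\hat b,u\rangle\le Ct.$$

Thus $\vartheta\le Ct$. Since $\langle b,e\rangle\ge\rho\|e\|_1-\rho mt$, Lemma 3.1 gives

$$\langle\xi,d\rangle+\langle\hat b,u\rangle=\nabla f^\top d+\langle b,e\rangle\ge-C\sqrt t.\tag{9}$$

In particular $\langle\xi,d\rangle\ge-C\sqrt t$.

Now take $\omega'=(0,u',\lambda)$ in (8). By (9),

$$\langle d/t-\hat b,\ u'\rangle\le C\sqrt t\qquad\forall u'\in\mathcal C^\circ\cap\mathbb B.$$

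Hence $d/t-\hat b$ is within $C\sqrt t$ of its projection $d''$ onto $\mathcal C$. Put $\zeta=(\nabla q)(d/t-d'')$. Then (2) holds, and $\zeta_i=0$ for $i\in J$ by (4).

Next write $-\xi=n_1+n_2+n_3$ with $n_1\in N_{\mathcal C}(d)$, $n_2\in N_{\mathbb B}(d)$ and $\|n_3\|\le t$. Since $\langle n_1,d\rangle=0$,

$$\|n_2\|_1=\langle n_2,d\rangle\le-\langle\xi,d\rangle+Ct\le C\sqrt t .$$

By (4), the condition $\langle v^*,d\rangle=0$ in the definition of $\mathcal C$ can be replaced by $\nabla q_i^\top d=0$ for $i\in J$. Therefore

$$n_1\in(\nabla q)^\top\eta+N_X(x^*)\times\{0\}$$

for some $\eta$ supported on $I$, with $\eta_i\ge0$ and $\eta_i\nabla q_i^\top d=0$ for $i\in I\setminus J$. This gives (1). If $i\in I\setminus J$ and $\eta_i>0$, then $\zeta_i=-\nabla q_i^\top d''\ge0$. ∎

**Proof of Theorem 3.1.** Condition (7) implies (3) and the sign condition of M-stationarity. Let $T(\omega)$ be the projection of $\omega-V(\omega)$ onto $P$. By Brouwer's theorem $T$ has a fixed point, and Lemma 3.2 applies to it.

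Let $t\downarrow0$ along a sequence on which $b$ and $\lambda$ converge and the sets $J$ and $J'=\{i\in I\setminus J:\eta_i>0\}$ are constant. The limit of $\zeta$ is $(\nabla_yq)b$. It vanishes on $J$ and is nonnegative on $J'$. The limit of $-\xi$ belongs to the cone

$$\{(\nabla q)^\top\eta:\ \eta_i\ge0\ (i\in J'),\ \ \eta_i=0\ (i\notin J\cup J')\}+N_X(x^*)\times\{0\},$$

which is polyhedral and therefore closed. The limit of $\lambda$ is supported on $J$. This proves M-stationarity.

For an instance of MULTIPLIER, $C$ is at most exponential in the input length. Choose $t$ with $C\sqrt t\le\varepsilon$. On a cube containing $P$, the map $V$ is Lipschitz with constant $C/t$. The map $T$ is evaluated by convex quadratic programming, which takes polynomial time. Moreover

$$\operatorname{dist}\big(-V(T\omega),N_P(T\omega)\big)\le(1+C/t)\,\|T\omega-\omega\|.$$

By (F1), finding a point as in Lemma 3.2 is in PPAD. The vectors $\zeta$ and $\eta$ are then obtained by convex quadratic programming. ∎

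## 4 Nash equilibria as stationary points

We now prove the converse. It is in the spirit of Uzawa's equivalence between Brouwer's theorem and the existence of market equilibria [19], with $\lambda$ in the role of a price vector.

### 4.1 The construction

Let $B_1,\dots,B_p$ be $p\times p$ matrices with $\|B_i\|\le1$, and let $\pi_i(\lambda)=\lambda^\top B_i\lambda$. Assume that for some $\delta\in(0,1]$,

$$\sum_i\lambda_i\pi_i(\lambda)\ge\delta\qquad\forall\lambda\in\Delta.\tag{10}$$

Let $K\ge C_0p/\delta$ be an integer, where $C_0$ is a sufficiently large absolute constant. In this section, the constants implied by $O(\cdot)$ are absolute and do not depend on $C_0$.

The upper level variable is $x=(x_0,a)\in R\times R^p$, and the lower level variable is $y=(y_0,w)$ with $y_0\in R$. The vector $w$ consists of a *leading block* in $R^p$ and $2p$ further blocks in $R\times R^p$, labelled $(i,\pm)$. For $\lambda\in R^p$ put

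$$\sigma=\sum_i\lambda_i,\qquad h_i^\pm=K^{-1}(B_i\pm I)\lambda .$$

Define a block diagonal matrix $Q_\lambda$, a linear map $N$ and a vector $c$ as follows.

| block | $Q_\lambda$ | $Na$ | $c$ |
|---|---|---|---|
| leading | $K\operatorname{Diag}(\lambda)$ | $a$ | $0$ |
| $(i,\pm)$ | $\begin{pmatrix}\sigma&(h_i^\pm)^\top\\ h_i^\pm&\sigma I\end{pmatrix}$ | $(a_i/K,\ 0)$ | $(\pm K^3,\ 0)$ |

The matrix $Q_\lambda$ is linear in $\lambda$, say $Q_\lambda=\sum_j\lambda_jQ_j$. Each $Q_j$ satisfies $0\preceq Q_j\preceq KI$, and its blocks $(i,\pm)$ have norm at most 2. Also $\|N\|\le2$ and $\|c\|\le K^4$. Consider

$$
\begin{aligned}
\text{(P)}\quad\min\quad & x_0+c^\top w\\
\text{s.t.}\quad & x\in X:=\{x\ge0:\ x_0+\|a\|_1\le K^{-2}\},\\
& y\text{ is the projection of }(-1-x_0,\ Na)\text{ onto }\{y:\ \tfrac12w^\top Q_jw-y_0\le0\ \ \forall j\}.
\end{aligned}
$$

This is an OPVIC with $\mu=1$ and Slater point $(1,0)$, and

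$$L=\big(y_0+1+x_0-\sigma,\ \ (I+Q_\lambda)w-Na\big).$$

For $\lambda\ge0$ put $g(\lambda)=N^\top(I+Q_\lambda)^{-1}c$ and $\tau=1+\sigma$. By the Schur complement formula, the first diagonal entry of the block $(i,\pm)$ of $(I+Q_\lambda)^{-1}$ is $\tau/(\tau^2-\|h_i^\pm\|^2)$. Since $\|h_i^+\|^2-\|h_i^-\|^2=4K^{-2}\pi_i(\lambda)$, we obtain

$$g_i(\lambda)=\chi_i\,\pi_i(\lambda),\qquad \chi_i=\frac{4\tau}{(\tau^2-\|h_i^+\|^2)(\tau^2-\|h_i^-\|^2)}.\tag{11}$$

If $1/2\le\sigma\le2$, then

$$\chi_i\ge4/27,\qquad \chi_i=4\tau^{-3}+O(K^{-2}),\qquad \|g(\lambda)\|_\infty=O(1).$$

Thus the blocks $(i,\pm)$ make the objective equal to $x_0+a^\top g(\lambda)$ on the feasible set. The leading block forces $\lambda$ to be nearly proportional to $a$, so that (10) makes the objective positive away from the origin. The next lemma proves this in a form that tolerates residuals.

**Lemma 4.1** *Let $(x,y,\lambda,s)$ be ε-feasible for (P), where $\varepsilon\le K^{-2}$. Put*

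$$t=\|a\|_1,\qquad \hat w=(I+Q_\lambda)^{-1}Na,\qquad \hat y_0=\tfrac12\max_j\hat w^\top Q_j\hat w .$$

*Then $1/2\le\sigma\le2$ and*

$$\|\hat w\|\le2t,\qquad\|w-\hat w\|\le\varepsilon,\qquad 0\le\hat y_0\le2t/K,\qquad |y_0-\hat y_0|\le2\varepsilon,\tag{12}$$

$$0\le2\hat y_0-\hat w^\top Q_j\hat w\le8\varepsilon\quad\text{whenever }s_j=0.\tag{13}$$

*If $t\ge K\sqrt\varepsilon$, then*

$$a^\top g(\lambda)\ge\delta t/24.\tag{14}$$

**Proof.** The first two bounds in (12) hold because $Q_\lambda\succeq0$. The third follows from $\hat y_0\le2Kt^2$ and $t\le K^{-2}$.

The numbers $\frac12w^\top Q_jw$ and $\frac12\hat w^\top Q_j\hat w$ differ by at most $K\varepsilon(2t+\varepsilon)\le\varepsilon$. Hence

$$\tfrac12\hat w^\top Q_j\hat w\le y_0+2\varepsilon\ \text{ for all }j,\qquad \tfrac12\hat w^\top Q_j\hat w\ge y_0-2\varepsilon\ \text{ if }s_j=0 .$$

In particular $y_0\ge-2\varepsilon$, and the first component of $L$ gives $\sigma\ge1-3\varepsilon\ge1/2$. Thus some $s_j$ vanishes. The last bound in (12) and the bounds (13) follow. So does $\sigma\le1+x_0+\hat y_0+3\varepsilon\le2$.

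To prove (14), we may assume that $t>0$. Write $\hat w=(u,v)$, where $u$ is the leading block, and let $\bar u=\max_iu_i$. Since $a_i=(1+K\lambda_i)u_i$, we have

$$u\ge0,\qquad t\le(p+2K)\bar u\le3K\bar u .$$

Also $\|v\|^2\le2t^2/K^2$. If $\lambda_i>0$, then (13) and $\varepsilon\le t^2/K^2$ give

$$K\bar u^2\le2\hat y_0\le Ku_i^2+2\|v\|^2+8\varepsilon\le Ku_i^2+12t^2/K^2\le Ku_i^2+108\bar u^2 .$$

Hence $K(\bar u-u_i)\le108\bar u$. Since $a_i-K\bar u\lambda_i=u_i-K\lambda_i(\bar u-u_i)$, it follows that

$$\|a-K\bar u\lambda\|_1\le(p+216)\bar u .$$

By (10), (11) and $\sigma/\tau\ge1/3$, we have $\lambda^\top g(\lambda)\ge\frac4{27}\delta-O(K^{-2})$. Therefore

$$a^\top g(\lambda)\ge K\bar u\Big(\tfrac4{27}\delta-O(p/K)\Big)\ge K\bar u\,\delta/8\ge\delta t/24. \qquad∎$$

### 4.2 The stationary points

**Theorem 4.1 (Realization)** *Problem (P) and its KKT reformulation have the following properties.*

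*(i) The origin is the unique global solution of (P), and $\Lambda(0)=\Delta$.*

*(ii) The W-stationary points are exactly the points $(0,0,\lambda)$ with $\lambda\in\Delta$ and $\pi(\lambda)\ge0$. Each of them is S-stationary with $\eta=\zeta=0$ and $\|b\|\le K^4$.*

*(iii) Let $(x,y,\lambda,s)$ be ε-W-stationary with multiplier $(b,\eta,\zeta)$, and suppose that*

$$\theta:=(1+\|\eta\|_1)\sqrt\varepsilon\le K^{-7}.$$

*Then $\lambda\ne0$ and $\pi_i(\lambda/\|\lambda\|_1)\ge-K^4\theta$ for all $i$.*

**Proof.** (i) The KKT system shows that $y(0)=0$ and $\Lambda(0)=\Delta$. At any feasible point, Lemma 4.1 with $\varepsilon=0$ shows that the objective equals

$$x_0+a^\top g(\lambda)\ge x_0+\delta\|a\|_1/24 .$$

(iii) Write $b=(b_0,\bar b)$ and use the notation of Lemma 4.1. Conditions (1)–(3) imply

$$(1+b_0)(x_0'-x_0)-\bar b^\top N(a'-a)\ge-\varepsilon\|x'-x\|\qquad\forall x'\in X,\tag{15}$$

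$$\Big|b_0-\sum_j\eta_j\Big|\le\varepsilon,\qquad \|c+(I+Q_\lambda)\bar b+Q_\eta w\|\le\varepsilon,\tag{16}$$

$$|\bar b^\top Q_jw-b_0|\le\varepsilon\quad\text{whenever }\lambda_j>0.\tag{17}$$

We first show that $a$ is small. If $\eta_j\neq0$, then $s_j=0$, and (12) and (13) give $\hat w^\top Q_jw=2\hat y_0+O(\varepsilon)$. Taking the inner product of the vector in (16) with $\hat w$, we get

$$a^\top g(\lambda)+\bar b^\top Na+2\hat y_0b_0=O(\theta\sqrt\varepsilon).$$

Since $2\hat y_0\le t$, the point $x'=(x_0+2\hat y_0,\,0)$ belongs to $X$. For this point (15) gives

$$2\hat y_0(1+b_0)+\bar b^\top Na\ge-\varepsilon .$$

Combining the last two displays,

$$a^\top g(\lambda)\le2\hat y_0+O(\theta\sqrt\varepsilon)\le4t/K+O(\sqrt\varepsilon).$$

If $t>K\sqrt\varepsilon$, the right-hand side is $O(t/K)$. This contradicts (14) when $C_0$ is large. Hence

$$t\le K\sqrt\varepsilon,\qquad \|w\|\le3K\sqrt\varepsilon,\qquad \|Q_\eta w\|\le3K^2\theta.\tag{18}$$

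By (16) and (18), $\|\bar b+(I+Q_\lambda)^{-1}c\|\le4K^2\theta$. Thus $G:=-N^\top\bar b$ satisfies

$$\|G-g(\lambda)\|\le8K^2\theta,\qquad \|G\|_\infty=O(1),$$

and $\|\bar b\|\le2K^4$. Since some $\lambda_j$ is positive, (17) gives

$$|b_0|\le7K^6\theta\le1.\tag{19}$$

Now take $x'=(0,K^{-2}e_i)$ in (15). Since $(1+b_0)x_0\ge0$,

$$G_i\ge K^2G^\top a-2\varepsilon\ge-O(K^3\theta).$$

Hence $g_i(\lambda)\ge-O(K^3\theta)$. By (11) and $\sigma\ge1/2$, we conclude that $\pi_i(\lambda/\sigma)\ge-K^4\theta$.

(ii) If $\varepsilon=0$, then $\theta=0$ whatever $\eta$ may be. By (12), (18) and (19) we have $a=0$, $y=0$ and $b_0=0$. Then (15) with $x'=0$ gives $x_0=0$. Hence $\lambda\in\Delta$, and $\pi(\lambda)\ge0$ by (iii).

Conversely, let $\lambda\in\Delta$ satisfy $\pi(\lambda)\ge0$. Take $b_0=0$, $\bar b=-(I+Q_\lambda)^{-1}c$ and $\eta=\zeta=0$. The $y$-part of (1) and condition (2) hold exactly. The $x$-part of (1) holds because $(1,g(\lambda))\ge0$. ∎

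### 4.3 Fixed points and complexity

Let $A\in[0,1]^{p\times p}$. A vector $\lambda\in\Delta$ is a *symmetric α-equilibrium* of the game $(A,A^\top)$ if

$$(A\lambda)_i\le\lambda^\top A\lambda+\alpha\qquad\text{for all }i.$$

For $\alpha\in(0,1]$, let $B_i$ have the entries $(A_{jk}+\alpha-A_{ik})/(2p)$. Then $\|B_i\|\le1$, and on $\Delta$ we have

$$2p\,\pi_i(\lambda)=\lambda^\top A\lambda+\alpha-(A\lambda)_i .$$

So (10) holds with $\delta=\alpha/(2p)$. We denote the resulting problem (P), with $K=\lceil C_0p/\delta\rceil$, by $\mathrm P(A,\alpha)$. By Theorem 4.1(ii), its stationary points correspond exactly to the symmetric α-equilibria. Since $K^{-3}\le\delta$, every point as in Theorem 4.1(iii) yields a symmetric $2\alpha$-equilibrium.

The proof of Theorem 4.1 used no fixed point theorem, so the following derivation is not circular. Its last step is the imitation game argument of McLennan and Tourky [16].

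**Corollary 4.1** *The first assertion of Theorem 3.1, restricted to the problems $\mathrm P(A,\alpha)$, implies Brouwer's fixed point theorem.*

**Proof.** Apply that assertion at the origin and let $\alpha\downarrow0$. This shows that every symmetric game has an exact symmetric equilibrium.

Let $T$ be a continuous self-map of a compact convex set of diameter at most 1. Let $\xi_1,\dots,\xi_p$ be a $t$-net of this set, and put $A_{ij}=1-\|\xi_i-T(\xi_j)\|^2$. For a symmetric equilibrium $\lambda$, let $\xi=\sum_j\lambda_jT(\xi_j)$. The sum $(A\lambda)_i+\|\xi_i-\xi\|^2$ does not depend on $i$. Hence every $\xi_i$ with $\lambda_i>0$ is a nearest net point to $\xi$, and so is within $t$ of $\xi$. By uniform continuity, $\|T(\xi)-\xi\|\to0$ as $t\downarrow0$. Compactness gives a fixed point. ∎

**Theorem 4.2 (Complexity of the multiplier rule)**

*(i) MULTIPLIER is PPAD-complete. It remains PPAD-hard for the problems $\mathrm P(A,\alpha)$ when $1/\varepsilon$ is polynomially bounded and only ε-W-stationarity is required.*

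*(ii) Given $\mathrm P(A,\alpha)$ and $\varepsilon$, with $1/\alpha$ and $1/\varepsilon$ in unary, it is PPAD-hard to find any ε-W-stationary point and multiplier with $1+\|\eta\|_1\le K^{-7}\varepsilon^{-1/2}$. This holds for every choice of $\varepsilon\le K^{-14}$ with $1/\varepsilon$ polynomially bounded.*

**Proof.** Take a $k\times k$ game as in (F2). Rescale its payoff matrices $A_1,A_2$ to have entries in $[1/2,1]$, which halves all gains from deviating. Following [9], put

$$A=\begin{pmatrix}0&A_1\\A_2^\top&0\end{pmatrix},\qquad \alpha=\frac1{64k}.$$

Then $K=O(k^3)$, and $\mathrm P(A,\alpha)$ can be written down in polynomial time.

Let $\lambda$ be a symmetric $2\alpha$-equilibrium whose two halves have masses $m_1,m_2$. We have $\max_i(A\lambda)_i\ge1/4$ and $\lambda^\top A\lambda\le2m_1m_2$, so $m_1m_2\ge1/16$. Let $\Delta_1,\Delta_2$ be the largest gains from deviating when the two normalized halves are played in $(A_1,A_2)$. Then

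$$m_1m_2(\Delta_1+\Delta_2)\le\sum_i\lambda_i\Big(\max_j(A\lambda)_j-(A\lambda)_i\Big)\le2\alpha .$$

So the gains in the original game are at most $64\alpha=1/k$. Assertion (ii) now follows from Theorem 4.1(iii) and (F2).

For (i), membership is Theorem 3.1. For hardness, take $z^*=0$ and $\varepsilon=K^{-14}/2$. At the origin $Q_\eta w=0$, and (17) gives $|b_0|\le\varepsilon$. Replacing $\eta$ by $0$ therefore leaves a $2\varepsilon$-W-stationary point, to which (ii) applies. ∎

Consequently, unless PPAD = CLS, these multipliers cannot in general be read off in polynomial time from an arbitrary approximate KKT point of an efficiently evaluable smooth merit function on a polytope [7].

## 5 Multipliers that can be computed

In this section we show that the exponent $1/2$ in Theorem 4.2(ii) is exact. We first quantify the assumptions.

**Definition 5.1 (Condition bound)** *A number $\kappa\ge1$ is a condition bound for OPVIC if $n,m,p,1/\mu\le\kappa$ and there is $D\le\kappa$ with the following properties.*

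- *For each $x\in X$ we have $\|y(x)\|\le D$, and there is $\hat y$ with $\|\hat y\|\le D$ and $q_i(x,\hat y)\le-1/\kappa$ for all $i$.*
- *On $X\times\{\|y\|\le D+2\}$, the maps $f,F,q,\nabla q$ and their first derivatives are bounded by $\kappa$ and are $\kappa$-Lipschitz.*

Problem (P) has the condition bound $K^5$, with $D=2$. Square root error bounds such as the following are classical for MPECs (see [14]).

**Lemma 5.1** *There is $C_1=\kappa^{O(1)}$, with $C_1\ge1$, such that every point of $Z$ with $\|y\|\le D+2$ and $\nu:=\|r\|\le1/(2\kappa)$ satisfies*

$$\|\lambda\|_1\le C_1,\qquad \|y-y(x)\|\le C_1\sqrt\nu .$$

Here and below we assume without loss of generality that $\kappa\ge2$.

**Proof.** We suppress $x$. Since $\lambda^\top s=0$, we have $-\lambda^\top q(y)\le\nu\|\lambda\|_1$. By convexity,

$$(\nu-1/\kappa)\|\lambda\|_1\ \ge\ \lambda^\top\big(q(\hat y)-q(y)\big)\ \ge\ \langle L-F(y),\ \hat y-y\rangle .$$

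This bounds $\lambda$. The same bound holds for a multiplier $\bar\lambda$ of $\bar y=y(x)$. By strong monotonicity and convexity,

$$
\begin{aligned}
\mu\|y-\bar y\|^2&\le\langle L,\ y-\bar y\rangle+\lambda^\top\big(q(\bar y)-q(y)\big)+\bar\lambda^\top\big(q(y)-q(\bar y)\big)\\
&\le\nu\big(\|y-\bar y\|+\|\lambda\|_1+\|\bar\lambda\|_1\big).\qquad∎
\end{aligned}
$$

The method below is a quadratic penalty method. It keeps the complementarity constraints in the subproblem, as in [13], and uses a restoration step in the sense of [15].

A *lower level solve* at $x$ returns an $(\varepsilon/2)$-feasible point with this $x$ and $\|y\|\le D+1$. This amounts to solving a monotone KKT system approximately. A projection onto $Z$ consists of a projection onto $X$ and $p$ explicit projections in the plane. Put

$$\rho=8\kappa C_1\varepsilon^{-3/2},\qquad \Phi=f+\tfrac\rho2\|r\|^2,\qquad \ell=C_2\rho,$$

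where $C_2=\kappa^{O(1)}$ is chosen in the proof below. Obtain $\omega=(x,y,\lambda,s)$ from a lower level solve at any $x\in X$, and repeat the following steps.

1. Let $\omega^+$ be a projection of $\omega-\nabla\Phi(\omega)/\ell$ onto $Z$.
2. If $\|r(\omega^+)\|>\varepsilon$, replace $\omega$ by the result of a lower level solve at $x^+$.
3. Otherwise, if $\ell\|\omega^+-\omega\|>\varepsilon/(3\kappa)$, replace $\omega$ by $\omega^+$.
4. Otherwise return $\omega^+$.

**Theorem 5.1 (Multipliers of order $\varepsilon^{-1/2}$)** *Let OPVIC have the condition bound $\kappa$, and let $0<\varepsilon\le1/(6\kappa C_1^2)$. After at most $\kappa^{O(1)}\varepsilon^{-7/2}$ iterations, the method returns an ε-S-stationary point with $\|(b,\eta,\zeta)\|\le\kappa^{O(1)}\varepsilon^{-1/2}$.*

**Proof.** Suppose that an iteration starts with $\|y\|\le D+1$ and $\|r\|\le2\varepsilon$. Consider the convex set

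$$\{x\in X,\ \ \|y\|\le D+2,\ \ \|\lambda\|\le C_1+1,\ \ \|s\|\le\kappa+2\}.$$

On this set $r$ and $\nabla\Phi$ are Lipschitz with constants $\kappa^{O(1)}$ and $\kappa^{O(1)}\rho$, respectively. Since $\rho\varepsilon\ge1$,

$$\|\omega^+-\omega\|\le2\|\nabla\Phi(\omega)\|/\ell\le\kappa^{O(1)}\varepsilon/C_2 .$$

We can therefore choose $C_2$ so that $\omega^+$ stays in this set, $\|r(\omega^+)\|\le3\varepsilon$, and $\ell$ is at least twice the Lipschitz constant of $\nabla\Phi$. Lemma 5.1 then gives $\|y^+\|\le D+1$. Hence the next iteration starts under the same conditions. The descent lemma gives

$$\Phi(\omega^+)\le\Phi(\omega)-\tfrac\ell4\|\omega^+-\omega\|^2 .$$

In Step 2, Lemma 5.1 shows that passing from $\omega^+$ to the new point increases $f$ by at most

$$\kappa C_1\big(\sqrt{3\varepsilon}+\sqrt{\varepsilon/2}\big)\le\tfrac52\kappa C_1\sqrt\varepsilon .$$

The penalty term decreases by at least $\frac38\rho\varepsilon^2=3\kappa C_1\sqrt\varepsilon$. So $\Phi$ decreases by at least $\sqrt\varepsilon/2$. In Step 3, $\Phi$ decreases by at least $\varepsilon^2/(36\kappa^2\ell)$. The values of $\Phi$ at the iterates lie in an interval of length $\kappa^{O(1)}$, and the bound on the number of iterations follows.

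At termination, $-\nabla\Phi(\omega)-\ell(\omega^+-\omega)$ is a regular normal to $Z$ at $\omega^+$. It therefore has the form $(n_x,0,-\zeta,-\eta)$, where $n_x\in N_X(x^+)$ and $(\zeta,\eta)$ satisfies (3) and the sign condition of S-stationarity. This vector is within $\varepsilon/(2\kappa)$ of $-\nabla\Phi(\omega^+)$.

With $b=\rho L$ and $\eta'=\rho(q+s)$ evaluated at $\omega^+$, we have

$$\nabla\Phi(\omega^+)=\big(\nabla f+(\nabla_zL)^\top b+(\nabla q)^\top\eta',\ \ (\nabla_yq)b,\ \ \eta'\big).$$

Hence $\|\eta-\eta'\|\le\varepsilon/(2\kappa)$, and (1) and (2) follow. Finally $\|(b,\eta')\|\le\rho\varepsilon=8\kappa C_1\varepsilon^{-1/2}$, which gives the bound on the multiplier. ∎

Theorem 5.1 counts derivative evaluations, projections and lower level solves, not bit operations. Its proof leaves room for rounding the iterates within $Z$ to accuracy $(\varepsilon/\kappa)^{O(1)}$. We collect our conclusions in one statement.

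**Theorem 5.2 (The threshold)** *Consider problems OPVIC that satisfy (A1)–(A3) and have a condition bound $\kappa$, and let $\varepsilon\in(0,1]$.*

*(i) The KKT reformulation has an exact M-stationary point.*

*(ii) An ε-S-stationary point with $\|\eta\|\le\kappa^{O(1)}\varepsilon^{-1/2}$ can be found with $\kappa^{O(1)}\varepsilon^{-7/2}$ derivative evaluations, projections and lower level solves.*

*(iii) Fix $\gamma<1/2$ and $c_0\ge0$. Suppose that an algorithm finds an ε-W-stationary point and a multiplier with $\|\eta\|\le\kappa^{c_0}\varepsilon^{-\gamma}$ for the rational problems $\mathrm P(A,\alpha)$, in time polynomial in the input length, $\kappa$ and $1/\varepsilon$. Then every problem in PPAD can be solved in polynomial time. Each of these problems has an exact S-stationary point with $\eta=0$ and $\|b\|\le\kappa$.*

**Proof.** By Lemma 5.1 the feasible set of MPEC is compact. Hence OPVIC has a global solution, and (i) follows from Theorem 3.1.

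Assertion (ii) is Theorem 5.1, applied with the tolerance $\min\{\varepsilon,1/(6\kappa C_1^2)\}$.

For (iii), take $\kappa=K^5$ and let $\varepsilon$ be a sufficiently large fixed power of $1/K$. Then

$$\big(1+\sqrt p\,\kappa^{c_0}\varepsilon^{-\gamma}\big)\sqrt\varepsilon\le K^{-7},$$

and Theorem 4.2(ii) applies. The last sentence of (iii) follows from (i) and Theorem 4.1(ii). ∎

Thus the growth of the multipliers at the rate $\varepsilon^{-1/2}$ can be forced by computational complexity alone, on problems that have exact multipliers of moderate size. Two questions are not settled here. Our hard instances use the curvature of the lower level constraints, so we obtain no lower bound for affine $q$. Also, we have proved membership in PPAD only when a local solution is given, and not for the problem of finding a stationary point from scratch.
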